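\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\eps}{\varepsilon}

\title{Lower Bounds for Cutting Planes in Flag Algebra Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lidick\'y and Volec bound Tur\'an densities of 3-graphs by replacing the flag algebra semidefinite program on $n$-vertex densities with linear programs, whose cuts come from eigenvectors. We prove lower bounds, for large $n$, on the work that this procedure requires.

For the tetrahedron, one explicit cut improves the initial bound by $\Omega(1/n)$. A run that starts with no cuts must use $n^{\Omega(n^2)}$ different 3-graphs in its solutions before it does the same. If the solutions are basic, it must also generate $n^{\Omega(n^2)}$ cuts. We obtain the analogous bound $2^{\Omega(n^{3/2})}$ for all fourteen 3-graphs that Lidick\'y and Volec study.

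Starting from a smaller semidefinite program does not always help. When the complete balanced 3-partite 3-graph on $n$ vertices is forbidden, the semidefinite optimum is $0$. Yet a run stays above $1-\eps$ until it has used $2^{\Omega(n^3)}$ 3-graphs, even if it is given all semidefinite constraints on $c(\eps)n$ vertices.

Finally, we construct Tur\'an problems with $f$ variables and semidefinite optimum $0$ on which a run that starts with no cuts and uses basic solutions keeps its positive initial bound for $f^{1-\eps}$ rounds.
\end{abstract}

\section{Introduction}

Razborov's flag algebras~\cite{Razborov} turn a Tur\'an problem into a sequence of semidefinite programs. The program of order $n$ has a variable for each admissible $n$-vertex hypergraph. For 3-uniform hypergraphs, or \emph{3-graphs}, there are often millions of variables already at $n=7$.

Lidick\'y and Volec~\cite{LV} handled programs of this size with cutting planes. They drop the semidefinite constraints and solve the remaining linear program. Each violated block then supplies a linear inequality through one of its eigenvectors, and the process is repeated. The approach goes back to Kelley~\cite{Kelley}; see~\cite{KM} for semidefinite programs and~\cite{HKN,Jeong} for other uses in flag algebras. Lidick\'y and Volec give no guarantee on its speed. They report that it does best when the objective has few large coefficients, and they suggest that Tur\'an problems tend to be of this kind.

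In this paper, we study how much the procedure can save. An eigenvector cut involves only flags that occur in the 3-graphs of the current solution. A 3-graph that shares no large part with an earlier solution therefore satisfies every cut. We show that a few random changes hide a dense 3-graph in this way, unless a great many 3-graphs have already been used. Conversely, for the tetrahedron and some other problems, we show that cuts built from nearly extremal 3-graphs do suffice to make progress. Together, these results give a precise form of the observation about large coefficients.

Kelley's method is known to take exponentially many steps on a specially designed convex function~\cite[Section 3.3]{Nesterov}. Confining an algorithm to the coordinates that it has already met is also a standard idea in lower bounds for optimization~\cite{Nesterov}. We do not know of earlier lower bounds for cutting planes on flag algebra programs. The known limitations of flag algebras, such as~\cite{BRST,HN}, concern inequalities that sums of squares cannot prove. Our question is how long the procedure takes to find squares that do exist.

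The results are stated in Section~\ref{sec:results}. Section~\ref{sec:fa} describes the programs and the procedure, and Section~\ref{sec:hide} contains the probabilistic tools. We prove the lower bounds in Section~\ref{sec:constructions} and the upper bounds in Section~\ref{sec:upper}.

\section{Results on 3-graphs}\label{sec:results}

Fix a forbidden 3-graph $F$, or a family of them. A 3-graph is \emph{admissible} if it has no forbidden subgraph. Let $\mathcal F_n$ be the set of admissible $n$-vertex 3-graphs up to isomorphism, and let $f_n=|\mathcal F_n|$. Write $\rho(H)=e(H)/\binom n3$, and let $\ex(n)$ be the largest number of edges of a member of $\mathcal F_n$. The linear program with no cuts has value
\[
\tau_n=\ex(n)\Big/\binom n3 .
\]
This sequence is nonincreasing, and its limit is the Tur\'an density $\pi$. The value $\sdp_n$ of the semidefinite program of order $n$ lies between $\pi$ and $\tau_n$.

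A \emph{cut} is the inequality given by the square of one linear combination of the flags of a block. It is \emph{supported} by a set $\W\subseteq\mathcal F_n$ if each flag with a nonzero coefficient, with its labels removed, is an induced subgraph of a member of $\W$. Let $b_n(\W)$ be the bound obtained by imposing all cuts supported by $\W$. Let $b_{n,k}(\W)$ be the bound obtained by also imposing all semidefinite constraints of order $k$. We call these extra constraints a \emph{warm start of order $k$}.

A run of the procedure \emph{visits} a 3-graph if that 3-graph has positive weight in one of its solutions. By Lemma~\ref{lem:run}, a run that has visited $\W$ has bound at least $b_n(\W)$, or at least $b_{n,k}(\W)$ after a warm start. If it has no warm start and its solutions are basic, it has generated at least $\sqrt{|\W|}$ cuts. This holds however the eigenvectors are selected and whichever cuts are discarded. Table~\ref{tab:results} lists the resulting lower bounds.

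\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|c|}
\hline
forbidden & target & order of warm start & visited 3-graphs\\
\hline\hline
each 3-graph studied in~\cite{LV} & $\tau_n-\eps/n$ & none & $2^{\Omega(n^{3/2})}$\\
$K_r$ for fixed $r\ge4$ & $\tau_n-\eps/n$ & none & $n^{\Omega(n^2)}$\\
$K_n$ & $1-\eps/n^2$ & $cn/\log n$ & $n^{\Omega(n)}$\\
complete balanced 3-partite on $n$ vertices & $1-\eps$ & $cn$ & $2^{\Omega(n^3)}$\\
the family in Theorem~\ref{thm:rounds} & $\tau_n$ & none & $f_n^{1-\eps}$\\
\hline
\end{tabular}
\caption{The number of 3-graphs that a run of order $n$ must visit before its bound drops below the target. The constants depend on $\eps$, and in the first two rows on the forbidden 3-graph.}\label{tab:results}
\end{table}

We begin with a fixed forbidden 3-graph. The fourteen 3-graphs of~\cite{LV} are the following.
\begin{itemize}
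\item The complete 3-graphs $K_4,K_5,K_6,K_7$, and $K_4^-$ and $K_5^-$, which miss one edge.
\item $K_5^=$ and $K_5^\prec$, obtained from $K_5$ by deleting two edges with one or two common vertices, respectively.
\item $J_4$ and $J_5$, where $J_t$ joins one vertex to all pairs of $t$ other vertices.
\item $F_{4,2}$ and $F_{4^-,2}$, which consist of $K_4$ or $K_4^-$ on $\{1,2,3,4\}$ and the edges $156,256,356,456$.
\item The tight cycle $C_5$ and the Fano plane $\mathbb F$.
\end{itemize}
In each of them every pair of vertices lies in an edge. Hence blow-ups of admissible 3-graphs are admissible, and $\pi\ge6\,\ex(n)/n^3\ge\tau_n-3/n$. Progress should therefore be measured on the scale $1/n$.

\begin{theorem}\label{thm:fixed}
Let $0<\eps\le1$ and fix $F$. There is $c>0$ such that, for all large $n$, we have $b_n(\W)\ge\tau_n-\eps/n$ in each of the following cases.
\begin{enumerate}
\item[(a)] $F$ is one of the fourteen 3-graphs above, and $|\W|\le2^{cn^{3/2}}$.
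\item[(b)] $F=K_4$ or $\pi(F)>3/4$, and $|\W|\le n^{cn^2}$.
\end{enumerate}
\end{theorem}

Part (b) covers every $K_r$ with $r\ge4$, because Ma and Zhao~\cite{MZ} proved that $\pi(K_5)>3/4$.

The next theorem shows that such progress is often easy to certify. The \emph{codegree density} $\gamma$ is the limit superior, as $n\to\infty$, of the largest minimum codegree of a member of $\mathcal F_n$ divided by $n$.

\begin{theorem}\label{thm:upper}
Fix a forbidden family such that blow-ups of admissible 3-graphs are admissible and $\gamma<\pi$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] A single cut gives a bound of at most $\tau_n-c/n$.
\item[(b)] If $\W$ consists of the members of $\mathcal F_n$ with at least $\ex(n)-Cn^2$ edges, then $b_n(\W)\le\tau_n-c/n$.
\end{enumerate}
\end{theorem}

The theorem applies to $K_4$ and $K_5$, since Balogh, Clemen and Lidick\'y~\cite{BCL} showed that $\gamma(K_4)\le0.529<5/9$ and $\gamma(K_5)\le0.74<3/4$. It also applies to Mubayi's problem~\cite{Mubayi}, in which the \emph{shadow}, the graph of pairs that lie in an edge, may not contain a clique on six vertices. For that problem our two bounds meet.

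\begin{corollary}\label{cor:tight}
Let $\eps>0$ be sufficiently small, and let $w_n$ be the least size of a set $\W$ with $b_n(\W)\le\tau_n-\eps/n$. For $K_4$ and $K_5$ we have $n^{\Omega(n^2)}\le w_n\le2^{o(n^3)}$. For Mubayi's problem we have $w_n=n^{\Theta(n^2)}$.
\end{corollary}

In all three cases $f_n=2^{\Theta(n^3)}$, so $w_n=f_n^{o(1)}$.

The cut in Theorem~\ref{thm:upper}(a) is contained in a warm start of order 5. Warm starts are much less useful when the forbidden 3-graph itself has $n$ vertices, as $K_7$ and $\mathbb F$ do in~\cite{LV}.

\begin{theorem}\label{thm:clique}
Let $F=K_n$. Then $\sdp_n\le1-1/\binom{n-1}2$. For every $0<\eps\le1$ there is $c>0$ such that, for all large $n$,
\[
b_{n,k}(\W)\ge1-\frac{\eps}{n^2}\qquad\text{whenever } k\le\frac{cn}{\log n}\text{ and }|\W|\le n^{cn}.
\]
\end{theorem}

The first inequality is de Caen's bound~\cite{deCaen}. So a run needs $n^{\Omega(n)}$ 3-graphs to obtain any fixed fraction of his estimate for $1-\pi(K_n)$. Next, let $T_n$ be the complete balanced 3-partite 3-graph on $n$ vertices. Here the gap is almost as large as it can be.

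\begin{theorem}\label{thm:tripartite}
Let $F=T_n$. Then $\sdp_n=0$. For every $0<\eps\le1/2$ there is $c>0$ such that, for all large $n$,
\[
b_{n,k}(\W)\ge1-\eps\qquad\text{whenever } k\le cn\text{ and }|\W|\le2^{cn^3}.
\]
\end{theorem}

The last theorem bounds the number of rounds.

\begin{theorem}\label{thm:rounds}
For every $0<\eps<1$ there is $c>0$ such that, for all large $n$, some family of forbidden $n$-vertex 3-graphs has the following properties. It satisfies $f_n\ge2^{cn^3}$, $\tau_n\ge c$ and $\sdp_n=0$. Every run without a warm start keeps the value $\tau_n$ until it has visited at least $f_n^{1-\eps}$ 3-graphs. If its solutions are basic, it keeps this value for at least $f_n^{1-\eps}$ rounds.
\end{theorem}

\section{Flag Algebra relaxations and cuts}\label{sec:fa}

We use the standard formulation of the program of order $n$. It has a block for each \emph{type} $\sigma$, that is, an admissible 3-graph on $[s]$ with $s\le n-2$ and $s\equiv n\pmod2$. The rows and columns of the block are the \emph{$\sigma$-flags} on $(n+s)/2$ vertices. These are the admissible 3-graphs with a labeled induced copy of $\sigma$, up to isomorphisms that preserve the labels.

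Let $H\in\mathcal F_n$. Order its vertices at random, label the first $s$ of them, and divide the others into a first and a second half. The entry of the matrix $A_\sigma(H)$ at $(F_1,F_2)$ is the probability that the labeled vertices induce $F_1$ with the first half and $F_2$ with the second half. Then $\sdp_n$ is the value of
\[
(D)\quad
\begin{cases}
\text{max} & \sum_{H\in\mathcal F_n}\rho(H)y_H\\
\text{s.t.} & M_\sigma(y):=\sum_H y_HA_\sigma(H)\succeq0\quad\text{for every }\sigma,\\
& \sum_H y_H=1,\quad y\ge0.
\end{cases}
\]
A cut is an inequality $v^TM_\sigma(y)v\ge0$ with $v$ fixed. A warm start of order $k$ requires the distribution of a random $k$-vertex induced subgraph of $H$, with $H$ drawn from $y$, to be feasible for the program of order $k$. The limiting densities of any convergent sequence of 3-graphs satisfy all semidefinite constraints~\cite{Razborov}.

We will use one consequence of feasibility. Draw $H$ from a feasible $y$ and order its vertices at random. Let $S$ be an initial segment of fixed length at most $n-2$, and let $u,u'$ be the last two vertices. For every real function $g(S,u)$ of the ordered 3-graph induced on $S$ and $u$,
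\begin{equation}\label{eq:cs}
\E\,[g(S,u)\,g(S,u')]\ge0 .
\end{equation}
Indeed, the left side is a sum of terms $v^TM_\sigma(y)v$ over the types on $n-2$ vertices.

\subsection{The procedure}

A \emph{run} begins with $(D)$ without its semidefinite constraints, possibly with a warm start added. In each \emph{round}, it finds an optimal solution $y$ and adds one or more cuts. The vector $v$ of each new cut is an eigenvector of a block $M_\sigma(y)$ with a negative eigenvalue. The run may also discard cuts. The implementation in~\cite{LV} takes the least eigenvalue of each violated block and discards cuts at restarts. A solution of a linear program is \emph{basic} if it is a vertex of the feasible region, as with the simplex method.

Let $\W$ be a set of $n$-vertex 3-graphs. A set $X$ of vertices of a 3-graph $H$ is \emph{seen} if $H[X]$ is isomorphic to an induced subgraph of a member of $\W$. Subsets of seen sets are seen. A \emph{split} of an $n$-vertex 3-graph $H$ is a pair of vertex sets of equal size whose union is $V(H)$. Each of its two \emph{sides} has at least $n/2$ vertices. We call $H$ \emph{hidden} if every split has a side that is not seen.

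\begin{lemma}\label{lem:run}
\begin{enumerate}
\item[(a)] A hidden 3-graph has coefficient zero in every cut supported by $\W$.
\item[(b)] If $\W$ is the set visited in the first $t$ rounds of a run, then all cuts generated in these rounds are supported by $\W$.
\item[(c)] If, in addition, there is no warm start, the solutions are basic, and these rounds generate $m$ cuts, then $|\W|\le m^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient $v^TA_\sigma(H)v$ is a combination of products $v(F_1)v(F_2)$, where $F_1$ and $F_2$ are induced on the sides of a split. If $H$ is hidden and the cut is supported by $\W$, one factor of each product is zero. This proves (a).

Suppose that $M_\sigma(y)v=\lambda v$ with $\lambda\ne0$, and that $v(F_1)\ne0$. Then row $F_1$ of $M_\sigma(y)$ is nonzero, so $F_1$ is induced in some $H$ with $y_H>0$. This proves (b).

A basic solution of a program with at most $j$ cuts has at most $j+1$ nonzero entries. The numbers of cuts generated before the individual rounds are distinct elements of $\{0,\dots,m-1\}$. Hence $|\W|\le1+\dots+m\le m^2$.
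\end{proof}

The lemma also holds when the blocks are reduced using the automorphisms of $\sigma$, because this reduction only combines flags with the same underlying 3-graph.

\section{Hiding 3-graphs from the cuts}\label{sec:hide}

\begin{lemma}\label{lem:seen}
Let $G$ be a 3-graph and let $R$ be a set of triples of its vertices. Obtain $H$ from $G$ by switching each triple of $R$ between edge and non-edge, independently with probability $q$. If a vertex set $X$ contains at least $N$ triples of $R$, then
\[
\Pr(X\text{ is seen in }H)\le e^{-qN/8}+|\W|\,n^{|X|}q^{qN/2}.
\]
\end{lemma}

\begin{proof}
By Chernoff's bound, fewer than $qN/2$ triples in $X$ are switched with probability at most $e^{-qN/8}$. Each remaining outcome for $H[X]$ has probability at most $q^{qN/2}$. At most $|\W|n^{|X|}$ labeled 3-graphs on $X$ are isomorphic to induced subgraphs of members of $\W$.
\end{proof}

\begin{lemma}\label{lem:delete}
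Let $0<\eps\le1$ and $N\ge40n^2/\eps$. Suppose that every split of $G\in\mathcal F_n$ has a side with at least $N$ edges. If $|\W|\le n^{\eps N/(5n)}$, then $G$ has a hidden spanning subgraph $H$ with $\rho(H)\ge\rho(G)-\eps/n$. In particular, $b_n(\W)\ge\rho(G)-\eps/n$.
\end{lemma}

\begin{proof}
Delete each edge independently with probability $q=\eps/(2n)$. By Markov's inequality, the density falls by more than $\eps/n$ with probability at most $1/2$. Apply Lemma~\ref{lem:seen} to each set that spans at least $N$ edges of $G$. The probability that the resulting 3-graph is not hidden is at most
\[
2^n\left(e^{-\eps N/(16n)}+n^{\,n-\eps N/(20n)}\right)\le2^n\left(e^{-5n/2}+n^{-n}\right)<\frac12 .
\]
So a suitable $H$ exists. By Lemma~\ref{lem:run}(a), the vector with $y_H=1$ satisfies all cuts supported by $\W$.
\end{proof}

A single 3-graph will not in general satisfy a warm start. We will instead use a distribution on hidden 3-graphs that has exactly the same small subgraph densities as a random construction. The next lemma and its proof follow Austrin and H\aa stad~\cite{AH}.

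\begin{lemma}\label{lem:wise}
Let $\mu$ be a probability distribution on a finite set $\Omega$ in which every point has probability at least $\lambda$. Let $B\subseteq\Omega^m$ satisfy $\mu^m(B)<\frac14(\lambda/9)^t$. Then there is a distribution on $\Omega^m\setminus B$ under which any $t$ coordinates are independent with distribution $\mu$.
\end{lemma}

\begin{proof}
Suppose not. By the separating hyperplane theorem, there is a function $g$ that is positive outside $B$, has mean zero under $\mu^m$, and is a sum of functions of $t$ coordinates each. Scale it so that $\E g^2=1$. The hypercontractive inequality~\cite[Theorem 10.21]{ODonnell} states that such a function satisfies $\E g^4\le(9/\lambda)^t$. H\"older's inequality gives $1=(\E g^2)^3\le(\E|g|)^2\,\E g^4$, so $(\E|g|)^2\ge(\lambda/9)^t$. On the other hand,
\[
\E|g|=2\,\E\left[|g|\,\mathbf 1_{g<0}\right]\le2\sqrt{\mu^m(B)}
\]
by Cauchy--Schwarz. This contradicts the assumption on $B$.
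\end{proof}

\section{Constructions}\label{sec:constructions}

Throughout this section, $\eps$ is fixed and $n$ is large.

\subsection{A construction for the tetrahedron and for $\pi(F)>3/4$}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Let $G\in\mathcal F_n$ have $\ex(n)$ edges, so $\rho(G)\ge\pi(F)$. By Lemma~\ref{lem:delete}, it suffices to find $\beta=\beta(F)>0$ such that every split of $G$ has a side with at least $\beta n^3$ edges. We can then take $c=\beta\eps/5$.

Suppose that both sides of a split have fewer edges. Dividing their intersection evenly gives a balanced partition $A\cup B$ of $V(G)$ with fewer than $2\beta n^3$ edges inside the parts. Let $x$ be the proportion of edges among the triples with exactly two vertices in $A$, and define $x'$ in the same way for $B$. Then
\[
\rho(G)\le\tfrac38(x+x')+12\beta+o(1).
\]
Since $x,x'\le1$, this is impossible when $\pi(F)>3/4$ and $\beta$ is small.

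Let $F=K_4$. Choose distinct $a,a'\in A$ and distinct $b,b'\in B$ at random. By convexity, $aa'b$ and $aa'b'$ are both edges with probability at least $x^2-o(1)$. Likewise, $abb'$ and $a'bb'$ are both edges with probability at least $x'^2-o(1)$. These events are disjoint, so $x+x'\le\sqrt2+o(1)$. For $\beta=1/500$ we get $\rho(G)<0.555$, which contradicts $\pi(K_4)\ge5/9$.
\end{proof}

The same argument applies to the codegree squared density. There $\rho(H)$ is replaced by the probability $\rho_2(H)$ that $xya$ and $xyb$ are both edges, for random distinct vertices $x,y,a,b$. Let $n=3m$ and let $G$ be Tur\'an's construction. It has parts $V_0,V_1,V_2$ of size $m$, and its edges are the triples of the forms $V_0V_1V_2$ and $V_iV_iV_{i+1}$, with indices modulo 3. Pairs inside a part have codegree $m$ and the other pairs have codegree $2m-1$. Hence
\[
\rho_2(G)=\frac13\cdot\frac{9m^2-5m}{9m^2-9m+2}\ge\frac13+\frac4{9n}.
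\]
Every split has a side containing at least half of each of two parts, and so $\Omega(n^3)$ edges. Deleting edges lowers $\rho_2$ by at most twice as much as it lowers $\rho$. By Lemma~\ref{lem:delete} with $\eps=1/9$, a run for $K_4$ without a warm start must visit $n^{\Omega(n^2)}$ 3-graphs to get below $\frac13+\frac2{9n}$. The program of order 7 already gives exactly $\frac13$~\cite{LV}.

\subsection{Constructions for all fourteen 3-graphs}

An extremal 3-graph may have a split with two empty sides. In that case deleting edges cannot hide it, so we make a different change first.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Put $z=\lfloor\sqrt{\eps n}/3\rfloor$.

Suppose first that $F\ne\mathbb F$. Take a member of $\mathcal F_n$ with $\ex(n)$ edges and a set $Z$ of $z$ vertices. Delete all edges with at least two vertices in $Z$. This lowers the density by less than $\eps/n$. Let $R$ be a balanced blow-up of the Fano plane on $Z$, and add each edge of $R$ independently with probability $1/2$. Call the result $H$.

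We check that $H$ is admissible. A \emph{tight component} is a maximal set of edges that is connected under the relation of sharing two vertices. An added edge never shares two vertices with an old edge, and each tight component of $R$ is 3-partite. A copy of $F$ in $H$ must use an added edge, so one of its tight components lies in $R$. Unless $F$ is $F_{4,2}$ or $F_{4^-,2}$, it has only one tight component and is not 3-partite, a contradiction. In the two remaining cases, both tight components cover the vertices $1,2,3,4$. These vertices then lie in $Z$, so $R$ contains $K_4^-$, which is again impossible.

The Fano plane is not 2-colorable. Hence every split has a side that contains at least half of each of the three classes on some line. That side meets $Z$ in a set containing at least $N=(\lfloor z/7\rfloor/2)^3$ triples of $R$. By Lemma~\ref{lem:seen}, the probability that some such subset of $Z$ is seen is at most
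\[
2^z\left(e^{-N/16}+|\W|\,n^z\,2^{-N/4}\right).
\]
Since $N=\Theta(n^{3/2})$, this is less than 1 when $|\W|\le2^{N/5}$. So some outcome $H$ is hidden, and $b_n(\W)\ge\tau_n-\eps/n$.

Now let $F=\mathbb F$. For large $n$, the extremal 3-graph consists of all triples that meet both parts of a balanced bipartition~\cite{FS,KS}. Let $G$ be the same construction with parts $A$ and $B$ of sizes $\lceil n/2\rceil+z$ and $\lfloor n/2\rfloor-z$. It has $|A||B|(n-2)/2$ edges, so $\rho(G)\ge\tau_n-\eps/(2n)$. In every split, some side contains at least half of $B$. This side has at least $n/2$ vertices, so it also contains at least $z$ vertices of $A$. It therefore spans at least $zn^2/40$ edges. Lemma~\ref{lem:delete}, with $\eps/2$ in place of $\eps$ and $N=zn^2/40$, completes the proof.
\end{proof}

\subsection{A construction for $K_n$}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
We first check that de Caen's argument~\cite{deCaen} applies to every feasible solution $y$ of $(D)$. Let $a_s$ be the probability that $s$ random vertices of a 3-graph drawn from $y$ form a clique. Thus $a_2=1$, $a_n=0$, and $a_3$ is the value of $y$.

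Suppose that $3\le s<n$ and $a_s>0$. Apply~\eqref{eq:cs} with $|S|=s-1$ and
\[
g(S,u)=\mathbf 1[S\cup\{u\}\text{ is a clique}]-\frac{a_s}{a_{s-1}}\,\mathbf 1[S\text{ is a clique}].
\]
This gives $a_s^2/a_{s-1}\le a_{s+1}+p$, where $p$ is the probability that $S\cup\{u\}$ and $S\cup\{u'\}$ are cliques but their union is not. Consider a non-complete 3-graph on $s+1$ vertices, and let $j\le3$ be the number of vertices that lie in all its missing triples. It contributes $j(j-1)/((s+1)s)$ to $p$ and $j/(s+1)$ to $a_s-a_{s+1}$. Hence $p\le\frac2s(a_s-a_{s+1})$.

With $x_s=1-a_s/a_{s-1}$, these inequalities give $x_{s+1}\le\frac s{s-2}x_s$, and so $x_s\le\binom{s-1}2x_3$. The first $s$ with $a_s=0$ has $x_s=1$. Therefore $1-a_3=x_3\ge1/\binom{n-1}2$.

For the lower bound, put $\delta=\eps/200000$ and $m=\lfloor\delta n\rfloor$, and let $c<\delta$. We may assume that $k\ge3$. We add $K_n$ to $\W$ when deciding which sets are seen, so that a hidden 3-graph is automatically admissible. We still have $|\W|\le n^m$.

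Delete each edge of the complete 3-graph on $[4m]$ independently with probability $q=24m/\binom m3\le1/n$. The expected number of deleted edges is $(1536+o(1))m$. By Lemma~\ref{lem:seen}, the probability that some $m$-set is seen is at most
\[
2^{4m}\left(e^{-3m}+n^{2m}n^{-12m}\right)=o(1).
\]
Hence there is a 3-graph $G$ on $[4m]$ with at most $4000m$ missing triples and no seen $m$-set.

Let $L=\lfloor n/2\rfloor$. For $\xi\in[L]^n$, define $H_\xi$ on $[n]$ by letting a triple $\{i,i',i''\}$ be missing exactly when $\{\xi_i,\xi_{i'},\xi_{i''}\}$ is a missing triple of $G$. Suppose that $\xi$ takes at least $2m$ different values in $[4m]$. Then every split has a side containing $m$ vertices with distinct values in $[4m]$. These vertices form a set that is not seen, so $H_\xi$ is hidden.

Let $B$ be the set of all other $\xi$. Each of them omits some $2m$ values in $[4m]$. So, under the uniform distribution,
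\[
\Pr(B)\le2^{4m}(1-2m/L)^n\le2^{4m}e^{-4m}\le e^{-m}.
\]
If $c$ is small and $k\le cn/\log n$, this is less than $\frac14(9L)^{-k}$. Lemma~\ref{lem:wise} gives a distribution of $\xi$ that avoids $B$ and is uniform on any $k$ coordinates. Let $y$ be the resulting distribution of $H_\xi$.

The vector $y$ is supported on hidden admissible 3-graphs, so it satisfies all cuts supported by $\W$. Its $k$-vertex densities are those obtained from independent uniform values $\xi_i$. These are the limiting densities of a convergent sequence, so $y$ also satisfies the warm start. Finally, a given triple is missing with probability at most $6\cdot4000m/L^3\le\eps/n^2$.
\end{proof}

\subsection{A construction for $T_n$}

\begin{lemma}\label{lem:zero}
If $T_n$ is not admissible, then $\sdp_n=0$.
\end{lemma}

\begin{proof}
Draw $H$ from a feasible $y$. Let $p(i,j,l)$ be the probability that random disjoint sets of sizes $i,j,l$ span all their transversal triples. Suppose that $i+j+l<n$. Let $S$ consist of three sets of sizes $i-1,j,l$, and regard $u$ as one more vertex of the first set. Let $g(S,u)$ be the indicator that all transversal triples are edges, minus $p(i,j,l)$. Then~\eqref{eq:cs} gives
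\[
p(i+1,j,l)\ge p(i,j,l)^2 .
\]
The same holds in the other two coordinates. So if the value $p(1,1,1)$ of $y$ were positive, then $H$ would contain $T_n$ with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tripartite}]
The first claim is Lemma~\ref{lem:zero}. For the second, we may assume that $k\ge3$. Let $H$ be the random 3-graph on $[n]$ with edge probability $1-\eps$, and put $N=\binom{\lceil n/2\rceil}3$. Let $B$ be the event that $H$ contains $T_n$ or is not hidden. By Lemma~\ref{lem:seen},
\[
\Pr(B)\le3^n(1-\eps)^{\lfloor n/3\rfloor^3}+2^n\left(e^{-\eps N/8}+2^{cn^3}n^n\eps^{\eps N/2}\right).
\]
For all small $c$, this is at most $2^{-c'n^3}$, where $c'>0$ depends only on $\eps$. After decreasing $c$ further, we may apply Lemma~\ref{lem:wise} to the $\binom n3$ edge indicators, with $\lambda=\eps$ and $t=\binom k3$.

We obtain a distribution on hidden admissible 3-graphs under which every $k$-set induces the random 3-graph with edge probability $1-\eps$. It satisfies the cuts and the warm start, and its value is $1-\eps$.
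\end{proof}

The theorem remains true if we impose any other conditions on the $k$-vertex densities that this random 3-graph satisfies. One example is the degree-regularity identity used by Jeong, Park, Im, Lee and Yang~\cite{Jeong}.

\subsection{A construction that takes many rounds}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Put $m=\lfloor2^{-20/\eps}\binom n3\rfloor$ and $q=m/\binom n3$. Let $\mathcal H$ be a maximal set of $n$-vertex 3-graphs with exactly $m$ edges such that no two of them have a common induced subgraph on $\lceil n/2\rceil$ vertices.

We claim that $|\mathcal H|>q^{-m/20}$. Suppose not, and consider the random 3-graph with edge probability $q$. Its most likely number of edges is $m$, so it has exactly $m$ edges with probability at least $n^{-3}$. Apply Lemma~\ref{lem:seen} with $\W=\mathcal H$ and $N=\binom n3/9$. The probability that some $\lceil n/2\rceil$-set is seen is at most
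\[
2^n\left(e^{-m/72}+q^{-m/20}\,n^n\,q^{m/18}\right)=2^{-\Omega(n^3)}.
\]
So $\mathcal H$ can be extended, a contradiction. In particular, $|\mathcal H|\ge2^{m/\eps}$.

Forbid every $n$-vertex 3-graph that is not isomorphic to a subgraph of a member of $\mathcal H$. Then $\tau_n=q$, and the members of $\mathcal F_n$ with this density are exactly those of $\mathcal H$. Moreover,
\[
|\mathcal H|\le f_n\le2^m|\mathcal H|\le|\mathcal H|^{1+\eps},
\]
so $f_n=2^{\Omega(n^3)}$ and $|\mathcal H|\ge f_n^{1-\eps}$. Since $T_n$ has more than $m$ edges, Lemma~\ref{lem:zero} gives $\sdp_n=0$.

Consider a round before which the visited set $\W$ is a proper subset of $\mathcal H$. Every $H\in\mathcal H\setminus\W$ is hidden, so the unit vector $\mathbf e_H$ is feasible by Lemma~\ref{lem:run}. The value of the program is therefore $\tau_n$, and the solution $y$ found in this round is supported on $\mathcal H$. By induction, the value stays at $\tau_n$ until all of $\mathcal H$ has been visited.

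Suppose that $0<y_H<1$ for some $H\in\mathcal H\setminus\W$. The cuts are homogeneous and have coefficient zero at $H$, so $(y-y_H\mathbf e_H)/(1-y_H)$ is feasible too. Then $y$ is not a vertex. Thus a basic solution either visits no new 3-graph or equals some $\mathbf e_H$. With basic solutions, the value is therefore $\tau_n$ in each of the first $|\mathcal H|$ rounds.
\end{proof}

\section{Cuts that make progress}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. Write $\tau=\tau_n$, fix $H\in\mathcal F_n$, and put $\Delta=\tau-\rho(H)$. Let $h(x,a,b)$ be $1-\tau$ on edges, $-\tau$ on other triples of distinct vertices, and $0$ if two arguments coincide. Define
\[
r(x)=\frac1{n^2}\sum_{a,b}h(x,a,b),\qquad
Q_1=\frac1n\sum_x r(x)^2,\qquad
Q_2=\frac1{n^2}\sum_{x,a}\Big(\frac1n\sum_b h(x,a,b)\Big)^2 .
\]
Thus $Q_1$ and $Q_2$ measure how far the normalized degrees and codegrees are from $\tau$.

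\begin{lemma}\label{lem:var}
Under the assumptions of Theorem~\ref{thm:upper}, there is $0<\eta\le1$ such that $Q_1\le11\Delta+40/n^2$ and $Q_2\ge\eta$ for all large $n$ and all $H\in\mathcal F_n$.
\end{lemma}

\begin{proof}
For the first bound we use Zykov's symmetrization~\cite{Zykov}. List the vertices $x_1,\dots,x_n$ in nonincreasing order of degree. For $i\le n/2$, put $g_i=r(x_i)-r(x_{n+1-i})$. These numbers are nonincreasing and lie in $[0,1]$.

Let $j=\max\{1,\lfloor n\sqrt\Delta/2\rfloor\}$. Delete the last $j$ vertices. Then, for each $i\le j$, add a new vertex with the link that $x_i$ has after the deletion. Each new vertex brings at least $\deg(x_i)-jn$ edges. The result is a subgraph of a blow-up of $H$, so it has at most $\ex(n)$ edges. Hence
\[
\sum_{i\le j}\big(\deg(x_i)-\deg(x_{n+1-i})\big)\le\Delta\binom n3+j^2n .
\]
Multiplying by $2/n^2$ and using $n\sqrt\Delta\le4j$ gives $\sum_{i\le j}g_i\le8j^2/n$. In particular, $g_i\le8j/n$ for $i\ge j$. The variance of $r$ is at most its mean squared distance from a median, and so at most
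\[
\frac1n\sum_{i\le n/2}g_i^2\le\frac1n\left(\frac{8j^2}n+\frac n2\cdot\frac{64j^2}{n^2}\right)=\frac{40j^2}{n^2}\le10\Delta+\frac{40}{n^2}.
\]
The mean of $r$ has absolute value at most $\Delta\le1$. The first bound follows.

If the second bound fails, there are admissible 3-graphs of increasing order with $Q_2\to0$. In them, all but $o(n^2)$ pairs have codegree $(\pi+o(1))n$. Fix $\gamma<\gamma'<\pi$ and a large integer $m$, and choose $m$ vertices at random. With probability $1-o(1)$, they contain no exceptional pair. By Hoeffding's inequality, the probability that they contain a non-exceptional pair whose codegree within the sample is below $\gamma'm$ is at most $m^2e^{-\Omega(m)}$. So for every large $m$ there is an admissible $m$-vertex 3-graph with minimum codegree at least $\gamma'm$. This contradicts the definition of $\gamma$.
\end{proof}

\subsection{A single cut}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
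Choose distinct vertices $x,a,b,a',b'$ at random and put
\[
s(H)=\E\,[h(x,a,b)\,h(x,a',b')].
\]
The inequality $\sum_Hy_Hs(H)\ge0$ is a single cut. To see this, take the unique type on one or two vertices, according to the parity of $n$. Let $v(F_1)$ be the proportion of pairs of unlabeled vertices that form an edge with the first labeled vertex, minus $\tau$. Then $v^TA_\sigma(H)v=s(H)$.

The sum of $h(x,a,b)h(x,a',b')$ over all 5-tuples is $n^5Q_1$. The terms in which $\{a,b\}$ meets $\{a',b'\}$ contribute $4n^4Q_2+O(n^3)$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:s}
s(H)=\frac{n^5Q_1-4n^4Q_2+O(n^3)}{n(n-1)\cdots(n-4)}\le22\Delta-\frac{4\eta}n+O(n^{-2}).
\end{equation}
Hence $\rho(H)+s(H)/44\le\tau-\eta/(12n)$ for every $H\in\mathcal F_n$. Averaging over any $y$ that satisfies the cut proves the claim.
\end{proof}

\subsection{Cuts supported by nearly extremal 3-graphs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
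Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $L\ge1$ be a large constant; the implied constants below do not depend on it. With $X=\{x,a,b,a',b'\}$ as above, put
\[
w=\psi\left(\frac{\tau\binom{n-5}3-e(H-X)}{Ln^2}\right),\qquad
\tilde s(H)=\E\,[w\,h(x,a,b)\,h(x,a',b')].
\]
The weight $w$ is nonnegative and depends only on the type formed by $x$ and the vertices outside $X$. So $\sum_Hy_H\tilde s(H)\ge0$ is a nonnegative combination of cuts with types on $n-4$ vertices.

Each flag used in these cuts has at least $\tau\binom{n-5}3-2Ln^2\ge\ex(n)-(2L+3)n^2$ edges. It is an induced subgraph of each of its $n$-vertex blow-ups, which are admissible. Hence the cuts are supported by $\W$ if $C=2L+3$.

Let $t=\Delta\binom n3/(Ln^2)$. Summing $h$ over the triples that avoid $X$ shows that the argument of $\psi$ equals
\[
t+\frac1{2L}\sum_{u\in X}r(u)+O\left(\frac1{Ln}\right).
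\]
By Taylor's theorem,
\[
w=\psi(t)+\frac{\psi'(t)}{2L}\sum_{u\in X}r(u)+O\left(\frac1L\Big(\sum_{u\in X}r(u)^2+\frac1n\Big)\right).
\]
Let $u$ be one of $x,a,b$. Averaging $h(x,a',b')$ over $a',b'$ first gives $r(x)+O(1/n)$, so
\[
\big|\E\,[r(u)\,h(x,a,b)\,h(x,a',b')]\big|\le\E|r(u)r(x)|+O(1/n)\le Q_1+O(1/n).
\]
By symmetry, the same holds for $u=a'$ and $u=b'$. Using Lemma~\ref{lem:var}, we conclude that
\[
\tilde s(H)=\psi(t)\,s(H)+O\left(\frac{\Delta+1/n}L\right).
\]
If $L$ is large in terms of $\eta$, then~\eqref{eq:s} gives
\[
\rho(H)+\frac{\tilde s(H)}{44}\le\tau-\frac\Delta4-\psi(t)\frac\eta{11n}+\frac\eta{44n}.
\]
If $t\le1$ then $\psi(t)=1$, and if $t>1$ then $\Delta>6/n$. In both cases the right side is at most $\tau-\eta/(22n)$. Averaging over $y$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For $K_4$ and $K_5$, the lower bound is Theorem~\ref{thm:fixed}(b) applied with $\eps/2$. For the upper bound, we count the set $\W$ in Theorem~\ref{thm:upper}(b). By the container theorem~\cite{BMS,ST}, for every $\delta>0$ there are $2^{o(n^3)}$ 3-graphs on $[n]$, each with at most $(\pi+\delta)\binom n3$ edges, such that every admissible 3-graph on $[n]$ is a subgraph of one of them. Each member of $\W$ arises from one of these by deleting at most $2\delta\binom n3$ edges. Since $\delta$ is arbitrary, $|\W|=2^{o(n^3)}$.

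In Mubayi's problem, blow-ups of admissible 3-graphs are admissible, and $\gamma=0$ because some pair lies in no edge. Zykov~\cite{Zykov} proved that the complete balanced 5-partite graph has the most triangles among the $n$-vertex graphs with no clique on six vertices. Its triangles therefore form an extremal 3-graph, and $\pi=12/25$. Every split of this 3-graph has a side containing at least half of each of three parts. Lemma~\ref{lem:delete} gives $w_n\ge n^{\Omega(n^2)}$.

The shadow of an admissible 3-graph has at most $\ex(n)$ triangles. So a member of the set $\W$ in Theorem~\ref{thm:upper}(b) is determined by its shadow and by at most $Cn^2$ triangles of the shadow that are not edges. Hence $w_n\le2^{\binom n2}n^{3Cn^2}$.
\end{proof}

\section{Conclusion}

We have shown that eigenvector cuts can fall far behind the semidefinite program that they approximate, and even behind one well-chosen square. Another choice of eigenvectors, or another rule for discarding cuts, does not change this. To avoid our lower bounds, a solver needs constraints that involve flags it has not yet met. For a fixed forbidden 3-graph, Theorem~\ref{thm:upper}(a) suggests including squares of small order from the start. Theorems~\ref{thm:clique} and~\ref{thm:tripartite} show the limits of that remedy.

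Our results are asymptotic, and they give no numerical information at the orders 7 and 8 used in~\cite{LV}. Theorem~\ref{thm:upper}(b) shows that good cuts supported by few 3-graphs exist, but not that the eigenvector rule finds them. We do not know whether $w_n=n^{\Theta(n^2)}$ for the tetrahedron. We also do not know whether some Tur\'an problem forces more than polynomially many rounds in $f_n$ before the bound improves.

\section{Use of AI}

This paper, including its proofs, was written by an AI system. The new arguments use no computer calculations. The cited bounds on $\gamma(K_4)$ and $\gamma(K_5)$, and the cited value of the codegree squared program of order 7, are computer-assisted.

\end{document}
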